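# No-Φ-Regret without Equilibrium: Lower Bounds for Perturbed Leaders in Self-Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Greenwald, Jafari and Marks define no-Φ-regret learning against fixed sequences of opposing actions, and state that such learners converge jointly to the set of Φ-equilibria. Under this definition the statement is false. We measure the failure for a standard algorithm: follow the perturbed leader, with one uniform perturbation of width $\sigma$ kept for all $T$ rounds. Against fixed sequences its expected regret is $O(\sigma+T/\sigma)$.

For $n\ge4$ players with $m\ge2$ actions each, and $4\le\sigma\le T$, we show that its expected regret in self-play, maximized over games, is
$$\Theta_{n,m}\big(\min\{T,\ \sigma+(T/\sigma)^d\}\big),\qquad d=n(m-1).$$
The best width therefore gives $T^{d/(d+1)}$ rather than $\sqrt T$.

The worst game in that bound depends on $T$ and $\sigma$. We also construct, for every $\alpha\in(0,1)$, one fixed two-player game in which the algorithm, restarted on doubling epochs with width $T^\alpha$, almost surely fails to converge to the set of coarse correlated equilibria. For the usual choice $\alpha=1/2$, a $3\times2$ game suffices. All the constructions use exact relations among rewards.

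**Keywords:** no-regret learning, fictitious play, lower bounds

## 1. Introduction

Consider agents who play a finite game repeatedly, each using a learning algorithm. If every agent's average regret vanishes along the run, then the empirical distribution of play approaches a set of equilibria. Greenwald, Jafari and Marks [7, Theorem 11] prove this for arbitrary finite sets Φ of action transformations. They conclude that no-Φ-regret algorithms converge to the set of Φ-equilibria [7, Theorem 12].

Their definition of a no-Φ-regret algorithm, however, tests it against sequences fixed in advance, and other learners do not play such sequences. It is known that an adaptive adversary can exploit an algorithm that reuses its randomness [9, 11]. We ask how much is lost when the opponents are only independent copies of the same algorithm, each pursuing its own rewards.

We study follow the perturbed leader [8, 10] with a single draw of the perturbation. This is fictitious play from random initial scores. Let $d=\sum_i(|A_i|-1)$, where $A_i$ is the action set of player $i$, and call $d$ the *dimension* of the game. There are two main results.

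1. **The worst-case rate (Theorem 8).** With $n\ge4$ players who have equally many actions, the term $T/\sigma$ in the usual regret bound becomes $(T/\sigma)^d$ in self-play. This is tight up to constants depending on the size of the game. The game in the lower bound may depend on $T$ and $\sigma$.

2. **Failure in fixed two-player games (Theorem 12).** Run the algorithm on doubling epochs with width $T^\alpha$. For every even $d\ge12$ and every $0<\alpha<1-1/(d-9)$, there is a two-player game of dimension $d$ in which convergence fails almost surely. For $1-1/d<\alpha<1$, convergence holds in every game of dimension $d$.

The upper bounds follow from a short volume count. Our main contribution is the constructions, which rest on the following idea. The score dynamics preserve volume except where two players switch together, so a game cannot simply erase the initial randomness. It can, however, move randomness out of one coordinate and into the others. Each other coordinate can expand from size $\sigma$ to size $T$, which pays for a contraction by the factor $T/\sigma$. Once the chosen coordinate is known to within one round's reward, two players can be made to switch simultaneously, and they then miscoordinate forever.

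Section 2 gives the definitions. Section 3 presents the $3\times2$ example. Sections 4 and 5 prove the two main results, and Section 6 discusses related work.

## 2. Regret against Fixed Sequences

### 2.1 No-Φ-Regret Learning

A game has $n\ge2$ players, finite action sets $A_i$ with $|A_i|\ge2$, and rewards $r_i:\prod_jA_j\to[-1,1]$. For a transformation $\phi:A_i\to\Delta(A_i)$, the regret of player $i$ through round $t$ is
$$R_i^\phi(t)=\sum_{\tau=1}^t\big[r_i(\phi(a_{i,\tau}),a_{-i,\tau})-r_i(a_{i,\tau},a_{-i,\tau})\big].$$
The constant transformations give *external* regret, written $R_i^a(t)$ for $a\in A_i$. A learning algorithm maps each history of action profiles to a mixed action. The following is equivalent to Definition 3 of [7].

**Definition 1.** *Let Φ be finite. A learning algorithm for player $i$ is no-Φ-regret if for every $\epsilon>0$ there is a $t_0$ such that, against every fixed sequence of opposing actions,*
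$$P\big[\exists t\ge t_0,\ \exists\phi\in\Phi:\ R_i^\phi(t)\ge\epsilon t\big]<\epsilon .$$

Let $\mu_t$ be the empirical distribution of the first $t$ profiles. A distribution over profiles is a *coarse correlated equilibrium* if no player gains in expectation by replacing its action with a constant one. By [7, Theorem 11], $\mu_t$ converges to the set of these equilibria if and only if $\limsup_t R_i^a(t)/t\le0$ for all $i$ and $a$. This set contains all correlated equilibria.

If the algorithms may be designed to cooperate, Definition 1 places no restriction on the limit.

**Proposition 2.** *Given a game, finite sets $\Phi_i$, and any distribution $\mu$ over profiles, there are no-$\Phi_i$-regret algorithms whose joint play satisfies $\mu_t\to\mu$ with probability 1.*

**Proof.** Fix a sequence of profiles whose empirical distribution tends to $\mu$, and label two actions of each player 0 and 1. The players follow the sequence except during tests. For each $k\ge1$, every player plays a fresh fair bit in round $k^2$, and in round $k^2+1$ player $i$ repeats the bit of player $i-1$ (modulo $n$). If player $i+1$ ever fails to repeat the bit of player $i$, then $i$ permanently adopts a no-$\Phi_i$-regret algorithm, which exists by [7, Theorem 4].

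In joint play every test is passed. The tests have density zero, so $\mu_t\to\mu$. A fixed sequence passes the first $k$ tests of a given player with probability at most $2^{-k}$. Outside this event, that player starts the fallback algorithm within $k^2+1$ rounds and faces a fixed sequence from then on. Taking $2^{-k}<\epsilon/2$ and applying the fallback's guarantee with $\epsilon/2$ verifies Definition 1. ∎

The rest of the paper concerns an algorithm with no such cooperation built in.

### 2.2 Perturbed Leaders

In the algorithm $\mathrm{FPL}(\sigma)$, player $i$ draws independent initial scores $S_{i,1}(a)$ uniformly from $[0,\sigma]$. In round $t$ it plays an action of highest score, breaking ties in a fixed order, and sets
$$S_{i,t+1}(a)=S_{i,t}(a)+r_i(a,a_{-i,t}).$$
In *self-play*, all players use this algorithm with independent draws.

For $\alpha\in(0,1)$, the algorithm $\mathcal L_\alpha$ divides time into epochs. Epoch $j\ge0$ consists of rounds $2^j,\dots,2^{j+1}-1$. In an epoch of length $T$, the algorithm runs a fresh copy of $\mathrm{FPL}(\kappa T^\alpha)$. The constant $\kappa>0$ is arbitrary and fixed throughout.

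Call a player *close* in a round if two of its scores differ by at most 4. The next lemma is the standard bound on regret in terms of switches [6, 10, 14].

**Lemma 3.** *On every run of $\mathrm{FPL}(\sigma)$, the regret $R_i^a(t)$ is at most $\sigma$ plus twice the number of rounds up to $t$ in which $i$ is close.*

**Proof.** Dropping the index $i$ from the scores,
$$\max S_{t+1}-\max S_t-r_i(a_{i,t},a_{-i,t})=S_{t+1}(a_{i,t+1})-S_{t+1}(a_{i,t}).$$
The right side is at most 2, and it vanishes unless $i$ is close in round $t$. Sum over rounds and use $\max S_1-S_1(a)\le\sigma$. ∎

**Lemma 4.** *Let $\gamma\in(0,1)$.*

*(a) Suppose that the largest external regret of a player over the prefixes of epoch $j$, including the empty prefix, has expectation at most $C2^{(1-\gamma)j}$ for all $j$. Then its average external regret reaches $\epsilon$ at some $t\ge2^J$ with probability $O_{C,\gamma}(2^{-\gamma J}/\epsilon)$.*

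*(b) Suppose that in self-play of $\mathcal L_\alpha$, in all sufficiently late epochs, player $i$ has average regret at least $\gamma$ over the epoch for a fixed action $a$, with probability bounded away from zero. Then $\limsup_tR_i^a(t)/t\ge\gamma$ almost surely.*

**Proof.** (a) Throughout epoch $j$, the average regret is at most $2^{-j}$ times the sum of the largest regrets of epochs $0,\dots,j$. This bound has expectation $O(2^{-\gamma j})$. Apply Markov's inequality and sum over $j\ge J$.

(b) The epochs are independent. Hence, almost surely, for every $k$ there are infinitely many runs of $k$ consecutive epochs with the stated regret. At the end of such a run, the earlier rounds form at most a $2^{-k}$ fraction of the history, and each contributes at least $-2$. Let $k\to\infty$. ∎

**Proposition 5.** *For every $\alpha\in(0,1)$, $\mathcal L_\alpha$ has no external regret in the sense of Definition 1.*

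**Proof.** We first express $\mathcal L_\alpha$ as a map from histories to mixed actions. Let $\pi_i(h)$ be the probability that the draws of player $i$ produce its part of the history $h$ in response to the opponents' part. Let $\pi_i(h,a)$ be the probability that they also produce $a$ next. The rule that plays $a$ with probability $\pi_i(h,a)/\pi_i(h)$ gives $h$ probability $\pi_i(h)$ against the corresponding fixed sequence, and $\prod_i\pi_i(h)$ in self-play. These are the probabilities under $\mathcal L_\alpha$.

Against a fixed sequence, a player using $\mathrm{FPL}(\sigma)$ is close in any given round with probability at most $4|A_i|^2/\sigma$. By Lemma 3, its largest regret within $T$ rounds has expectation at most $\sigma+8|A_i|^2T/\sigma$. Apply Lemma 4(a) with $\gamma=\min\{\alpha,1-\alpha\}$. The constants do not depend on the sequence. ∎

### 2.3 Registers

Choose a *base action* $\circ$ for each player, and call its other actions *registers*. For a register $k$, let $x_k$ be its score minus the score of its owner's base action. The vector $x\in\mathbb R^d$ determines the play. We denote a profile by the set of registers played in it. A *stage* is a maximal run of rounds with the same profile.

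Conditioning on the base scores shows that the initial density of $x$ is at most $\sigma^{-d}$. Restricting the base scores to $[\sigma/2,3\sigma/4]$ shows that, initially,
$$P[x\in B]\ge4^{-n}\sigma^{-d}\operatorname{vol}(B)\qquad\text{for measurable }B\subseteq(-\sigma/2,\sigma/4)^d.\tag{1}$$

In all our examples, base actions always earn 0 and all rewards are rational. Almost surely, then, every difference between two scores of one player is irrational at all times. We assume this when analyzing the examples.

The larger constructions pass a number from register to register. When the profile is $\{k\}$, we call $\lceil x_k\rceil$ the *token*.

**Lemma 6 (Handover).** *Let the profile be $\{k\}$ with token $e$, let $k'$ be a register of another player, and let $\lambda$ be a positive integer. Suppose that $x_{k'}$ gains $1/\lambda$ per round in both $\{k\}$ and $\{k,k'\}$, while $x_k$ is constant in $\{k\}$ and loses 1 per round in $\{k,k'\}$. Suppose also that no other coordinate becomes positive during these two stages. Then play spends $\lceil\lambda|x_{k'}|\rceil$ rounds in $\{k\}$ and $e$ rounds in $\{k,k'\}$, and enters $\{k'\}$ with token*
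$$\lfloor e/\lambda\rfloor+1 .$$

**Proof.** When $x_{k'}$ first becomes positive, it lies in $(0,1/\lambda)$. Exactly $e$ rounds later, $x_k$ becomes negative. Then $x_{k'}$ lies in $(e/\lambda,(e+1)/\lambda)$, an interval that contains no integer. ∎

In words, a long wait divides the token by about $\lambda$. If $\lambda\ge2$, the token never increases.

## 3. A Small Counterexample

Consider the following game, with the row player's reward listed first. The base actions are M and L.

| | L | R |
|---|---|---|
| U | 1, 0 | −1, −1 |
| M | 0, 0 | 0, 1 |
| D | −1, 0 | 1, −1 |

**Theorem 7.** *Let $0<\alpha\le1/2$. In self-play of $\mathcal L_\alpha$ in this game, the column player's average external regret has limit superior at least $1/4$ almost surely.*

**Proof.** Consider an epoch of length $T$ and width $\sigma$. Put
$$u=S(\mathrm M)-S(\mathrm D),\qquad v=S(\mathrm M)-S(\mathrm U),\qquad y=S(\mathrm R)-S(\mathrm L).$$
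Replace each of these by its floor plus $1/2$. This changes neither signs nor increments. Column L adds $(1,-1)$ to $(u,v)$, and column R adds $(-1,1)$. Row M adds 1 to $y$, and the other rows subtract 1. Thus $K=u+v$ is constant.

Suppose that the profile is (M, L), so that $u,v>0>y$. The positive integer $E=u-y$ is constant during this stage.

If $E=K$, play reaches $(v,y)=(1/2,-1/2)$. Both signs then change in every round, and play alternates forever between (M, L) and (U, R).

If $E<K$, the stage ends with $(u,y)=(E+1/2,1/2)$ and $v>0$. Play then spends $E+1$ rounds in (M, R), $E+2$ rounds in (D, R), and $E+3$ rounds in (D, L). It returns to (M, L) with $E$ increased by 4. So if $K-E$ is a nonnegative multiple of 4, the alternation starts within $K(K+1)/2$ rounds.

Let $\ell=\lfloor\min\{\sigma,\sqrt T\}/32\rfloor$. Consider the initial states with $u,-y\in(0,4\ell)$, $v\in(4\ell,8\ell)$, and $4\mid K-E$. They have volume $16\ell^3$. By (1) their probability is at least $(\ell/\sigma)^3$, which is bounded away from zero for large $T$.

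From these states $E\le K\le12\ell$, so the alternation starts within $78\ell^2\le T/8$ rounds. During it, the column player earns $-1$ every two rounds. Its regret for L is therefore at least $(7T/8-1)/2-T/8$, which is at least $T/4$ for $T\ge8$. Apply Lemma 4(b). ∎

Together with Proposition 5, this contradicts [7, Theorem 12] as stated. That theorem becomes correct if Definition 1 is required to hold against all opposing *strategies*. Algorithm 1 of [7] is unaffected, since it satisfies Blackwell's inequality after every history and for every opposing action.

## 4. The Worst-Case Rate

One might hope to restore a good regret bound by widening the perturbation. We now determine what this achieves. For self-play of $\mathrm{FPL}(\sigma)$, let
$$\mathcal R_T=\max_{i,\ a\in A_i,\ 0\le t\le T}R_i^a(t).$$

**Theorem 8.** *Let $n\ge4$, $m\ge2$ and $d=n(m-1)$. For $4\le\sigma\le T$, the supremum of $\mathbb E\,\mathcal R_T$ over $n$-player games with $m$ actions per player is*
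$$\Theta\big(\min\{T,\ \sigma+(T/\sigma)^d\}\big),$$
*with constants depending only on $n$ and $m$. Its minimum over these widths is $\Theta(T^{d/(d+1)})$.*

With two actions, every internal transformation is constant or the identity. So for $m=2$ the theorem also gives the worst-case internal regret. The proof of the lower bound uses only the regret at the final round.

### 4.1 The Lower Bound

**Lemma 9.** *Under the assumptions of Theorem 8, some game has $\mathbb E\,\mathcal R_T=\Omega(\min\{T,\sigma+(T/\sigma)^d\})$.*

**Proof.** First let one register always earn 1, and let all other rewards be 0. With probability $1/8$ its coordinate starts below $-\sigma/2$, and its owner then incurs regret at least $\sigma/2$. This gives the bound $\Omega(\sigma)$.

Put $b=\lfloor T/(1296\,d\sigma)\rfloor$. If $b=0$, then $\sigma=\Omega(T)$ and we are done. Otherwise put $\lambda=b+1$.

*The game.* Number the registers $1,\dots,d$, and give register $k$ to player $k$ modulo $n$. Registers $1,2,3,d$ then have distinct owners. Write $r(k\mid B)$ for the reward of register $k$ when the *other* players play exactly the registers in $B$. Set
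$$r(k+1\mid\{k\})=1/\lambda,\qquad r(k\mid\{k+1\})=-1\qquad(1\le k<d),$$
$$r(1\mid\{d\})=r(2\mid\{1,d\})=r(d\mid\{1,2\})=r(3\mid\{1,2,d\})=1,$$
$$r(2\mid\{1,3\})=r(d\mid\{1,3\})=1,\qquad r(2\mid\{1,3,d\})=r(d\mid\{1,2,3\})=-1.$$
All other rewards are 0. Because $n\ge4$, the following table lists every nonzero increment in the profiles that will occur.

| Profile | Increments per round |
|---|---|
| $\{k\}$, $k<d$ | $x_{k+1}$: $+1/\lambda$; $\ x_{k-1}$: $-1$ if $k>1$ |
| $\{k,k+1\}$, $k<d$ | $x_{k+1}$: $+1/\lambda$; $\ x_k$: $-1$; $\ x_d$: $+1$ if $k=1$ |
| $\{d\}$ | $x_1$: $+1$; $\ x_{d-1}$: $-1$ |
| $\{1,d\}$ | $x_1,x_2$: $+1$ |
| $\{1,2,d\}$ | $x_2,x_3,x_d$: $+1$ |
| $\{1,2,3,d\}$ | $x_2,x_d$: $-1$; $\ x_3$: $+1$ |
| $\{1,3\}$ | $x_2,x_d$: $+1$ |

*The initial state.* Let $u=\min\{b^{d-1},\lfloor\sigma/4\rfloor\}$. Suppose that $x_1\in(0,u)$ and that every other coordinate lies in $(-\sigma/2,-\sigma/4)$. By (1), this has probability at least $4^{1-n-d}u/\sigma$.

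*Contraction.* Lemma 6 takes play through
$$\{1\},\ \{1,2\},\ \{2\},\ \dots,\ \{d-1,d\},\ \{d\}.$$
The only extra increase is that of $x_d$ during $\{1,2\}$. It is at most $u\le\sigma/4$, so $x_d$ stays negative during that stage. If $e\le b^j$ with $j\ge1$, then $\lfloor e/(b+1)\rfloor+1\le b^{j-1}$. Hence play enters $\{d\}$ with token 1, that is, with $x_d\in(0,1)$.

*Miscoordination.* Next $x_1$ becomes positive, and then $x_2$ does. At that moment $\lceil x_2\rceil=\lceil x_d\rceil=1$. These two coordinates rise together until $x_3$ becomes positive. They then fall together and become negative in the same round. From then on, play alternates between $\{1,3\}$ and $\{1,2,3,d\}$, and player 2 earns $0$ and $-1$ in turn.

*Time.* Each handover takes at most $\lambda\sigma/2+1+\sigma/4\le2b\sigma$ rounds. After $t$ rounds, all coordinates are at most $\sigma+t$ in absolute value. So each of the four stages from $\{d\}$ through the first visit to $\{1,2,3,d\}$ at most triples $\sigma+t$. The alternation thus starts, with a round of $\{1,2,3,d\}$, within $162\,db\sigma\le T/8$ rounds.

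On our event, the regret of player 2 for its base action is at least $7T/16-T/8\ge T/4$. Therefore
$$\mathbb E\,\mathcal R_T\ge4^{-n-d}\,\frac{Tu}{\sigma}=\Omega\big(\min\{T,(T/\sigma)^d\}\big).$$
The worse of the two games gives the claim. ∎

### 4.2 The Upper Bound

**Lemma 10.** *In every game of dimension $d$, and for $0<\sigma\le T$,*
$$\mathbb E\,\mathcal R_T\le\sigma+3d^4(6T/\sigma)^d .$$

**Proof.** Let $F:\mathbb R^d\to\mathbb R^d$ be the update of $x$ in one round. It is a translation on the region belonging to each profile. Let $K_1$ be the set of states in which some player is close, and $K_2$ the set in which at least two players are close.

We claim that $F$ is injective outside $K_2$. Suppose that $F(x)=F(x')$ with $x\ne x'$. The two profiles must differ. If they differed only for player $i$, then the coordinates of $i$ would receive equal increments. Those coordinates would then agree in $x$ and $x'$, and $i$ would choose the same action. So at least two players choose different actions. For each of them, the score difference between its two choices is nonnegative at one point and nonpositive at the other. These two values differ by at most 4, since they agree after one update. Hence $x,x'\in K_2$.

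Let $x^{(t)}$ be the state in round $t$, and let $\tau$ be the first round with $x^{(t)}\in K_2$. On the event $\tau\ge t$, the map $x^{(1)}\mapsto x^{(t)}$ is an injective piecewise translation, so it preserves volume. Also $x^{(t)}\in Q=[-3T,3T]^d$ for $t\le T$. Thus
$$P[\tau\ge t,\ x^{(t)}\in B]\le\sigma^{-d}\operatorname{vol}(B\cap Q).$$
There are at most $d^2$ pairs of actions with a common owner, so
$$\operatorname{vol}(K_1\cap Q)\le8d^2(6T)^{d-1},\qquad\operatorname{vol}(K_2\cap Q)\le32d^4(6T)^{d-2}.$$
By Lemma 3,
$$\mathcal R_T\le\sigma+2\,\big|\{t\le T:\ t<\tau,\ x^{(t)}\in K_1\}\big|+2T\,\mathbf 1_{\tau\le T}.$$
The expectation of the right side is at most
$$\sigma+\sigma^{-d}\big[16d^2T(6T)^{d-1}+64d^4T^2(6T)^{d-2}\big].$$
Since $d\ge2$, this is at most the stated bound. ∎

Lemmas 9 and 10, together with $\mathcal R_T\le2T$, prove Theorem 8. Lemmas 10 and 4(a) also give the following.

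**Corollary 11.** *If $1-1/d<\alpha<1$, then in every game of dimension $d$, the empirical distribution of self-play of $\mathcal L_\alpha$ converges almost surely to the set of coarse correlated equilibria.*

## 5. Failure at Every Polynomial Width

The game of Lemma 9 changes with the horizon, so it leaves open whether some $\alpha<1$ gives convergence in every fixed game. We now show that none does, even with two players.

**Theorem 12.** *Let $d\ge12$ be even and let $0<\alpha<1-1/(d-9)$. There is a two-player game of dimension $d$, with rational rewards, such that in self-play of $\mathcal L_\alpha$ each player's average external regret has limit superior at least $1/5$ almost surely. In particular, $\mu_t$ almost surely fails to converge to the set of coarse correlated equilibria.*

We close the chain of handovers into a ring, so that the token contracts on every lap. Once per lap the token passes through a test. A token of at least 5 continues around the ring, while a token of 1 diverts play into a miscoordination cycle.

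### 5.1 The Game

Let $N=d-9$, which is odd and at least 3. Let $\lambda\ge12$ be an even integer, to be chosen later. The ring consists of registers $0,1,\dots,N$, with indices taken modulo $N+1$. The row player owns the odd ones and the column player owns the even ones. Write $p$ for register $N$.

Register $k$ earns $-1$ against $k+1$. Against $k-1$, it earns $1$ if $k\in\{0,1\}$ and $1/\lambda$ otherwise.

The row player has three further registers $y,p',y'$, and the column player has five further registers $z,w,z',c',w'$. The dimension is thus $N+9=d$. Register 2 earns $-1$ against $y$. The remaining nonzero rewards appear in the two tables below.

| Row's reward | vs. $z$ | vs. $w$ | vs. $z'$ | vs. $c'$ | vs. $w'$ |
|---|---|---|---|---|---|
| $p$ | 1 | −1 | 0 | 0 | 0 |
| $y$ | 2 | −2 | 0 | 0 | 0 |
| $p'$ | −2 | 1 | 1 | 2 | −1 |
| $y'$ | 0 | 0 | 2 | 3 | −2 |

| Column's reward | vs. $\circ$ | vs. $1$ | vs. $p$ | vs. $y$ | vs. $p'$ | vs. $y'$ |
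|---|---|---|---|---|---|---|
| $z$ | 0 | 0 | 1 | −1 | 0 | 0 |
| $w$ | 0 | −2 | −1 | 1 | −1 | 0 |
| $z'$ | −2 | 0 | 0 | 0 | 1 | −1 |
| $c'$ | −2 | 0 | 0 | 0 | 1 | 1 |
| $w'$ | 0 | 0 | 0 | 0 | 0 | 2 |

The game of the theorem has these rewards divided by 3. We analyze the undivided rewards with width $3\sigma$, which produces the same play.

Let $s\ge4$ be an integer. Call a state *ready* if $0<x_1<s$, all other coordinates are negative, and

- $x_0>-s$, and $x_k<-s$ for $2\le k\le N$;
- $x_2<x_z<-s$, and $-3s<x_y<-s$;
- $-2s<x_{y'}<-s$, $\ x_{z'}<-s$, $\ 7s<x_{z'}-x_{c'}<9s$, and $x_{w'}<-20s$.

### 5.2 One Lap

**Lemma 13.** *From a ready state, play reaches $\{p\}$ by $N-1$ handovers with parameter $\lambda$. Let $e$ be the token at that time.*

*(a) If $e\ge5$, play returns to $\{1\}$ with token $e-2$, and $x_y$ has decreased by 8. The new state is ready, provided that $x_y>-3s$ still holds.*

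*(b) If $e=1$, play reaches $\{w\}$ with token 3, with all other coordinates negative, and with the third group of readiness conditions intact.*

**Proof.** *The handovers.* All tokens in these handovers are at most $s$. During $\{k,k+1\}$ with $k+2\le N$, the coordinate $x_{k+2}$ gains at most $s/\lambda$ and stays negative. The only other unintended increases occur during $\{N-1,N\}$, when $x_0$ and $x_z$ gain at most $s$.

Let $\xi,\zeta,\omega$ be the values of $-x_0,-x_z,-x_w$ when $p$ is first played. Until then $x_z$ is constant, so $\zeta>s$. Register 1 is played for at least $\lambda|x_2|>\lambda\zeta$ rounds, where $x_2$ has its value in the ready state. Each such round lowers $x_0$ by 1 and $x_w$ by 2. Hence
$$\xi\ge\lambda\zeta\ge\zeta+11s,\qquad\omega\ge2\xi-2s.\tag{2}$$
In particular, $x_0$ and $x_z$ stay negative during $\{N-1,N\}$, and Lemma 6 applies to all $N-1$ handovers.

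*The test.* In $\{p\}$, both $x_0$ and $x_z$ rise at unit speed. By (2), $x_z$ becomes positive first. Put $G=x_y-x_p$, and let $D=\lceil-G\rceil$ at that moment. Then $s\le D\le4s$. The next four stages are as follows. The last three columns give values at the end of each stage.

| Profile | Rounds | $\lceil x_p\rceil$ | $\lceil G\rceil$ | Column coordinate |
|---|---|---|---|---|
| $\{p,z\}$ | $D$ | $e+D$ | $1$ | $\lceil x_z\rceil=D+1$ |
| $\{y,z\}$ | $D+1$ | $e+2D+1$ | $D+2$ | $\lceil x_z\rceil=0$ |
| $\{y\}$ | until $x_w>0$ | $e+2D+1$ | $D+2$ | $\lceil x_w\rceil=1$ |
| $\{y,w\}$ | $D+2$ | $e+D-1$ | $0$ | $\lceil x_w\rceil=D+3$ |

Play now enters $\{p,w\}$, where $x_p$, $x_w$ and $G$ all fall at unit speed. If $e\ge5$, it reaches $\{p\}$ after $D+3$ rounds, with token $e-4$. If $e=1$, it reaches $\{w\}$ after $D$ rounds, with token 3.

We check that no other action interrupts these stages.

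- While $p$ or $y$ is played, $x_z+x_w=-(\zeta+\omega)$. So each of $x_z,x_w$ is negative when the other is positive.
- At the start of $\{p,z\}$ we have $x_0<1-(\xi-\zeta)\le1-11s$. It then gains at most $2D+3\le8s+3$, and so stays negative.
- The coordinate $x_{p'}$ first loses $2(2D+1)$ and then gains at most $2D+5$. It stays negative.

No other coordinate rises. Throughout the lap, $x_{y'}$ and $x_{w'}$ are constant, and $x_{z'}$ and $x_{c'}$ fall by equal amounts. This proves (b).

*The return.* Let $e\ge5$. Two handovers with parameter 1 take play from $\{p\}$ to $\{0\}$ and then to $\{1\}$, with final token $e-2$. We verify their hypotheses and the readiness conditions together.

On the second entry to $\{p\}$, we have $x_z<1-\zeta-\omega$. Register $p$ is then played for at most $\xi+1+s$ further rounds. By (2), $x_z$ stays below $2-\zeta-\xi+3s<-s$. Its final value exceeds $-(\zeta+\omega)$, because $x_w<0$ during these rounds.

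For $1\le k\le N-2$, the stage $\{k+1\}$ lasted at least $(\lambda-1)s$ rounds, and left $x_k<-2s$. The coordinate $x_{N-1}$ lost at least $2D\ge2s$ during the test. Since $x_1$ gains at most $s$ during $\{p,0\}$, it is still below $-s$ on entry to $\{0\}$. That stage therefore lasts at least $s$ rounds and leaves $x_N<-s$.

Register $y$ was played for at least $\zeta+\omega$ rounds, each of which lowered $x_2$ by a further 1. During $\{0,1\}$, the coordinate $x_2$ regains at most $s/\lambda$. It ends below $-(\zeta+\omega)$, and hence below $x_z$.

Finally, $x_0\in(-1,0)$ on entry to $\{1\}$, and $x_y$ has changed by $2(2D+1)-2(2D+5)=-8$. ∎

### 5.3 The Final Cycle

**Lemma 14.** *From the state in Lemma 13(b), play eventually repeats the profiles $\{c'\},\{p',w'\},\{p',w'\}$ forever. Each player earns $-2$ per period.*

**Proof.** A handover with parameter 1 leads from $\{w\}$ to $\{p'\}$ with token 4. During it, $x_{z'}$ and $x_{c'}$ gain at most 3 and stay negative. In $\{p'\}$ they rise together, so $x_{z'}$ becomes positive first. At that moment
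$$-9s<x_{c'}<1-7s .$$

Put $G'=x_{y'}-x_{p'}$, and let $D'=\lceil-G'\rceil\le3s$ at that moment. The stages $\{p',z'\}$ and $\{y',z'\}$ follow the first two lines of the table in Lemma 13, with $e=4$ and $D'$ in place of $D$. They end with
$$\lceil x_{p'}\rceil=2\lceil G'\rceil+1.\tag{3}$$
Together they last $2D'+1\le6s+1$ rounds, so $x_{c'}$ is still negative. This coordinate gains 1 in every round, and becomes positive within $9s$ rounds of the start of $\{p',z'\}$. In that time $x_{w'}$ gains at most $18s$ and stays negative. Play thus passes through $\{y'\}$ to $\{y',c'\}$.

Put $H=x_{w'}-x_{c'}$. In $\{y'\}$, the row coordinates are constant. In $\{y',c'\}$, the triple $(x_{p'},G',H)$ gains $(2,1,1)$ per round. So (3) still holds when $H$ enters $(0,1)$ and the profile becomes $\{y',w'\}$.

Let $h=\lceil G'\rceil$ at that time. In $\{y',w'\}$, the triple gains $(-1,-1,1)$ per round. After $h$ rounds, play enters $\{p',w'\}$ with
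$$\lceil x_{p'}\rceil=\lceil H\rceil=h+1 .$$
Both quantities now lose 1 per round, so they become negative together, and the profile becomes $\{c'\}$. One round there adds 2 to both. Two rounds of $\{p',w'\}$ undo this, and the cycle repeats.

No other action intervenes. The coordinate $x_{w'}$ is positive and constant in these two profiles, and $x_{z'}$ stays below $x_{c'}$. The gap $G'$ is below $-2$ on the first visit to $\{c'\}$, and changes by $+1,-1,-1$ in each period. All remaining coordinates are negative and do not increase.

In each period, the row player earns $0,-1,-1$ and the column player earns $-2,0,0$. ∎

### 5.4 Proof of Theorem 12

Consider a long epoch, of length $T$ and width $\sigma=\kappa T^\alpha$. Put $L=\lambda^{N-1}\ge144$. Let $J$ be the largest integer with $L^J/2\le\sigma/14$, and put $s=L^J/2$.

*The initial state.* Consider the box given by
$$x_1\in(s/2,s),\qquad x_0\in(-s,0),\qquad x_2\in(-3s,-2s),$$
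$$x_{c'}\in(-10s,-9s),\qquad x_{w'}\in(-21s,-20s),$$
with every other coordinate in $(-2s,-s)$. All its states are ready. Since $s>\sigma/(14L)$, inequality (1) with width $3\sigma$ bounds its probability below by a positive constant independent of $T$. For large $T$ we have $8J<s$, so the condition $x_y>-3s$ holds for $J$ laps.

*The token.* Let $e_j$ be the token at the start of lap $j$, and let $f_j$ be the token on reaching $\{p\}$ in that lap. By Lemma 6,
$$e_j/L<f_j<e_j/L+12/11 .$$
While $f_j\ge5$, Lemma 13(a) gives $e_{j+1}=f_j-2$. By induction, $|e_j-e_1/L^{j-1}|<3$.

Now $L^J/4<e_1\le L^J/2$. For $j<J$ we get $f_j>L/4-3/L\ge5$. For $j=J$ we get
$$f_J<\frac12+\frac3L+\frac{12}{11}<2,$$
so $f_J=1$. Play therefore completes $J-1$ laps and, by Lemmas 13(b) and 14, enters the final cycle.

*Time.* Let $Z\ge s$ be the largest absolute value of a coordinate at the start of a lap. For $1\le k<N$, the coordinate $x_{k+1}$ does not fall between the start of the lap and the stage $\{k\}$. So the first $N-1$ handovers take $O(N\lambda Z)$ rounds in total.

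The number of remaining stages, including those of Lemma 14 before the cycle, is bounded by an absolute constant. Each ends when a score difference moving at unit speed changes sign. Each thus lasts at most one round more than twice the largest absolute value of a coordinate at its start. Coordinates change by at most 3 per round.

It follows that the length of the lap, and all coordinates at its end, are bounded by $CN\lambda Z$ for an absolute constant $C\ge1$. The cycle therefore starts within
$$O\big(s\,(CN\lambda)^J\big)=O(\sigma^{1+\theta})\ \text{ rounds},\qquad\theta=\frac{\log(CN\lambda)}{(N-1)\log\lambda}.$$
As $\lambda\to\infty$, the exponent $1+\theta$ tends to $N/(N-1)$. Since $\alpha<(N-1)/N$, we can fix $\lambda$ so that $\alpha(1+\theta)<1$. This choice does not depend on $T$, and the cycle then starts within $o(T)$ rounds.

*Regret.* After the rewards are divided by 3, each player earns $-2/9$ per round on average in the cycle, while its base action earns 0. With probability bounded away from zero, each player's regret for its base action over the epoch is thus $2T/9-o(T)$. This exceeds $T/5$ for large $T$, and Lemma 4(b) completes the proof. ∎

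## 6. Related Work

### 6.1 On Fixed Sequences and Adaptive Opponents

Perturbed leaders originate with Hannan [8], and the uniform perturbation used here is that of Kalai and Vempala [10]. The need for fresh randomness against adaptive adversaries is discussed by Hutter and Poland [9]. Cesa-Bianchi and Lugosi [3, Lemma 4.1] transfer guarantees from fixed sequences to adaptive opponents when a learner randomizes afresh and its mixed action depends only on the opponents' past play.

The closest negative result we know is due to Li and Tewari [11, Theorem 4.5]. They show that sampled fictitious play with a single random stream can have linear regret against an adaptive opponent. In our lower bounds, the opponents are restricted to running the learner's own algorithm, and the bounds quantify the effect of the width.

Proposition 2 uses the familiar device of a joint plan backed by a fallback algorithm. Maiti et al. [12] use it to reach any prescribed Φ-equilibrium. The random tests are what allow targets that are not equilibria.

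### 6.2 On Fictitious Play

Fudenberg and Kreps [5] showed that fictitious play can miscoordinate forever from suitably aligned initial beliefs, and our final cycles are of this kind. Our games create the alignment from independent random scores. Fudenberg and Levine [6] and Monderer, Samet and Sela [14] showed that infrequent switching implies vanishing regret, which is the idea of Lemma 3.

In zero-sum games, Daskalakis and Pan [4] obtained slow convergence through adversarial tie-breaking. Wang [15] obtained a duality gap of order $t^{-1/3}$ without relying on ties, and Abernethy, Lazarsfeld and Wibisono [1] obtained arbitrarily slow polynomial rates. Anagnostides et al. [2] give lower bounds on the time to reach Nash equilibrium in potential games. These results concern fictitious play from specified starting points. Ours concern general-sum games and hold under random perturbations that grow with the horizon.

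Volume preservation is a known property of continuous-time learning dynamics; see Mertikopoulos, Papadimitriou and Piliouras [13]. It holds because a player's score increments do not depend on its own action. Lemma 10 applies the same observation in discrete time.

## 7. Summary

A guarantee of no regret against fixed sequences does not imply convergence to equilibrium, even when all players use the same standard algorithm. For follow the perturbed leader with a single draw, and at least four players with equally many actions, the worst-case regret in self-play at the best width is $\Theta(T^{d/(d+1)})$. With doubling epochs, every width $T^\alpha$ with $0<\alpha<1$ fails in some fixed two-player game.

Two questions remain. For fixed two-player games of even dimension $d\ge12$, we have not settled the range $1-1/(d-9)\le\alpha\le1-1/d$. Our games also rely on exact relations among their rewards, and we do not know whether the same exponents occur on an open set of games.

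## References

[1] J. Abernethy, J. Lazarsfeld, and A. Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.

[2] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

[3] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[4] C. Daskalakis and Q. Pan. A counter-example to Karlin's strong conjecture for fictitious play. In *Proceedings of FOCS*, pages 11–20, 2014.

[5] D. Fudenberg and D. Kreps. Learning mixed equilibria. *Games and Economic Behavior*, 5:320–367, 1993.

[6] D. Fudenberg and D. K. Levine. Consistency and cautious fictitious play. *Journal of Economic Dynamics and Control*, 19, 1995.

[7] A. Greenwald, A. Jafari, and C. Marks. No-Φ-regret: A connection between computational learning theory and game theory.

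[8] J. Hannan. Approximation to Bayes risk in repeated play. In *Contributions to the Theory of Games*, volume 3, pages 97–139, 1957.

[9] M. Hutter and J. Poland. Adaptive online prediction by following the perturbed leader. *Journal of Machine Learning Research*, 6:639–660, 2005.

[10] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71:291–307, 2005.

[11] Z. Li and A. Tewari. Sampled fictitious play is Hannan consistent. arXiv:1610.01687, 2017.

[12] A. Maiti, J. Liu, K. Jamieson, and L. J. Ratliff. Revisiting the Bertrand paradox via equilibrium analysis of no-regret learners. arXiv:2602.21620, 2026.

[13] P. Mertikopoulos, C. Papadimitriou, and G. Piliouras. Cycles in adversarial regularized learning. In *Proceedings of SODA*, 2018.

[14] D. Monderer, D. Samet, and A. Sela. Belief affirming in learning processes. *Journal of Economic Theory*, 73:438–452, 1997.

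[15] Y. Wang. Tie-breaking agnostic lower bound for fictitious play. arXiv:2507.09902, 2025.
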